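# Weisfeiler–Leman Fails on Simple Spectrum Graphs Only When Their Eigenvalues Crowd

Claude

*Autonomous unpublished manuscript*

## Abstract

No level of the Weisfeiler–Leman (WL) hierarchy distinguishes all weighted graphs with distinct eigenvalues, as Hordan, Dym and Seppelt recently showed. We determine how far apart the eigenvalues of such counterexamples can be. Every graph with weights bounded by $M$ and eigenvalues $\lambda_1,\dots,\lambda_n$ has WL dimension
$$O\Big(1+\sum_{i=1}^n\frac{\log(2+\lambda_i^2/M^2)}{1+\lambda_i^2/M^2}\Big).$$
Hence a graph on which $k$-WL fails has $\Omega(k)$ eigenvalues in one interval of length $M$. A slightly sharper form of the bound is optimal for every realizable simple spectrum that is symmetric about zero: we construct graphs with exactly that spectrum and weights $O(M)$ that attain it up to a constant factor. In particular, on graphs with at most $N$ nodes and eigengap at least $\delta\le M$, the WL level needed for completeness is $\Theta(\min\{N,M/\delta\})$.

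## 1 Introduction

The expressive power of Graph Neural Networks (GNNs) is usually measured against the Weisfeiler–Leman hierarchy [15, 16]. Eigenvectors are a common way to supplement it, so it is natural to ask what the spectrum of a graph says about the WL level needed to identify it.

Hordan, Dym and Seppelt [1] proved that eigenvalue multiplicities alone give no bound. For every $k$, they construct non-isomorphic multigraphs with a simple spectrum that $k$-WL cannot distinguish. They then introduce a canonicalization, PRiSM, and prove universal approximation on the class $\mathcal K(N,M,\delta)$ of graphs with at most $N$ nodes, weights bounded by $M$, and eigengap at least $\delta$.

Their positive result thus assumes separated eigenvalues, whereas their negative result only makes them distinct. How much of the incompleteness survives inside $\mathcal K(N,M,\delta)$? More generally, which spectra can a counterexample to $k$-WL have?

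Our first result is a lower bound on how crowded the spectrum of any counterexample must be. An eigenvalue of size $tM$ contributes at most $O(\log(2+t^2)/(1+t^2))$ to the WL dimension. This holds for all graphs, weighted or not, and for all multiplicities.

Our second result is a construction showing that this contribution is correct, including the logarithm. In [1], the eigenvectors that carry the Cai–Fürer–Immerman (CFI) parity are supported on eight nodes, so their eigenvalues are at most $8M$ in absolute value. To make use of larger eigenvalues, we hide $\Theta(d)$ CFI gadgets in an unknown $d\times d$ matrix over $\mathbb Z_2$, of which each node sees one matrix–vector product.

Our contributions are the following.

1. **A spectral bound on the WL dimension** (Theorem 1). The WL dimension is $O(1+\Psi_M)$, where $\Psi_M$ is an explicit sum over the eigenvalues.
2. **Matching examples with a prescribed spectrum** (Theorem 2). Every realizable simple spectrum symmetric about zero belongs to a pair of graphs with weights $O(M)$ that requires level $\Omega(\Psi_M)$.
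3. **The dependence on the eigengap** (Corollary 2). Completeness on $\mathcal K(N,M,\delta)$ requires level $\Theta(\min\{N,M/\delta\})$. An eigengap of the largest possible order, $M/\sqrt n$, still allows WL dimension $\Theta(\sqrt n)$.

Section 2 discusses earlier work and Section 3 fixes notation. Sections 4 and 5 state the two theorems and outline their proofs. Complete proofs are in the appendices.

## 2 Related Work

**Weisfeiler–Leman and graph spectra.** Isomorphism is decidable in polynomial time when eigenvalue multiplicities are bounded [4]. Nevertheless, spectral GNNs [2] and all levels of WL [1] are incomplete on simple-spectrum graphs. Maehara [3] studies this class through homomorphism counts. The closest work to ours is [1]. From it we take the idea of writing down eigenvectors that encode a CFI system and assigning eigenvalues afterwards. That paper does not relate the WL level to the weights or the eigengap.

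**Upper bounds by individualization.** Unweighted graphs have WL dimension at most $0.15n+o(n)$ [10]. Evdokimov and Ponomarenko [9] bound base sizes by representation-theoretic parameters, under a primitivity assumption. Babai [8] individualizes random nodes when all pairs of rows differ in many positions. If $s_1$ is the smallest singular value, his argument gives $O(nM^2\log n/s_1^2)$, which is vacuous once a single eigenvalue is near zero. Theorem 1 charges each eigenvalue separately and replaces $\log n$ by the logarithm of that eigenvalue.

**Techniques.** Our upper bound uses Hopcroft's smaller-half accounting [11]. The blocks in our construction are weighted Walsh matrices, assembled in the manner of Craigen's weaving [12]. The indistinguishability proof follows the standard expansion argument for parity systems [5, 13], with matrix rank in place of the number of variables.

## 3 Preliminaries

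### 3.1 Graphs with Bounded Weights

As in [1], a *weighted graph* on $n$ nodes is a real symmetric $n\times n$ matrix $A$. Its weights are *bounded by $M$* if $|A_{uv}|\le M$ for all $u,v$, including $u=v$. Its spectrum $\vec\lambda$ is *simple* if the eigenvalues are distinct. The *eigengap* is $\min_{i\ne j}|\lambda_i-\lambda_j|$.

Bounded weights imply
$$\sum_i\lambda_i^2=\|A\|_F^2\le M^2n^2. \tag{1}$$
If the eigengap is $\delta$, the left side is at least $\delta^2n(n^2-1)/12$. So $\delta\le 4M/\sqrt n$ for $n\ge2$. Counting nodes therefore bounds the WL dimension by $O((M/\delta)^2)$.

**Definition 1.** Let $s_1\le\dots\le s_n$ be the absolute values of the entries of $\vec\lambda$. Put
$$f(t)=\frac{\log_2(2+t^2)}{1+t^2},\qquad \Psi_M(\vec\lambda)=\sum_{i:\ s_i\le 32M\sqrt i}f(s_i/M).$$

The function $f$ decreases on $[0,\infty)$, with $f(0)=1$ and $f(1)>1/2$. The terms omitted from $\Psi_M$ add up to at most $\sum_{i\le n}f(32\sqrt i)=O(\log^2n)$. Omitting them lets our two bounds match without an additive logarithmic error.

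### 3.2 The Weisfeiler–Leman Hierarchy

We index $k$-WL as in [1] and use its game characterization. The *bijective $k$-pebble game* is played on two graphs of equal order with $k$ pairs of pebbles. In each round:

1. Spoiler picks up a pair of pebbles.
2. Duplicator chooses a bijection between the node sets.
3. Spoiler places the pair on a node and its image.

Duplicator wins if the pebbled pairs always form a weight-preserving partial bijection. For $k\ge2$, she has a winning strategy exactly when $k$-WL does not distinguish the graphs [5, 6, 7]. The case $k=2$ is equivalent to color refinement.

The *WL dimension* $\dim(A)$ is the least $k\ge2$ for which $k$-WL distinguishes $A$ from every non-isomorphic weighted graph. It is at most $\max\{2,n\}$.

A partition of the nodes is *stable* if nodes in a common cell have the same diagonal entry and the same multiset of weights into each cell. Let $\Pi(S)$ be the coarsest stable partition in which every node of $S$ is a singleton. Color refinement computes it after $S$ is individualized. We call it *discrete* if all cells are singletons. A standard fact is
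$$\Pi(S)\text{ is discrete}\ \Longrightarrow\ \dim(A)\le|S|+2. \tag{2}$$
To see this, let Spoiler pebble $S$. If Duplicator survives with the two remaining pairs, color refinement gives the two individualized graphs matching discrete colorings. Matching the colors is then an isomorphism.

### 3.3 Base Graphs

There is a constant $\gamma>0$ such that, for every even $v\ge4$, some $3$-regular graph on $v$ vertices has at least $\gamma|S|$ edges leaving every vertex set $S$ with $|S|\le v/2$. Random graphs have this property for large $v$ [14], and any connected graph will do for bounded $v$. We call these graphs *base graphs*.

## 4 Counterexamples to the WL hierarchy have crowded spectra

Our first theorem limits every construction of WL-indistinguishable graphs.

**Theorem 1.** *Let $A$ have weights bounded by $M$ and spectrum $\vec\lambda$. There is a set $S$ of at most $2080\,\Psi_M(\vec\lambda)$ nodes for which $\Pi(S)$ is discrete. Consequently,*
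$$\dim(A)\le 2080\,\Psi_M(\vec\lambda)+2.$$

The full proof is in Appendix A. We have not optimized constants.

*Proof outline.* We individualize nodes greedily.

*Step 1: Finding a node that splits many cells.* For a partition $\Pi$, the vectors summing to zero on every cell form a space of dimension $D=n-|\Pi|$. The squared Frobenius norm of $A$ on this space is at least $s_1^2+\dots+s_D^2$. If $\Pi$ is stable, at most $2D$ rows contribute, so one row is far from constant on the cells.

*Step 2: Halving $D$.* Put $t=s_{\lceil D/2\rceil}/M$. Since the weights are bounded, individualizing that row's node sends $\Omega(t^2)$ nodes into cells of at most half their previous size. A truncated entropy then shows that $O(Df(t))$ steps halve $D$.

*Step 3: Summing over scales.* Adding these costs over dyadic values of $D$ gives $O(\Psi_M)$. ∎

**Corollary 1 (Eigenvalue crowding).** *Suppose that $A$ has weights bounded by $M$, and that every interval $[a,a+M)$ contains at most $\mu$ of its eigenvalues, counted with multiplicity. Then $\dim(A)=O(\mu)$. In particular, if all multiplicities are at most $m$ and distinct eigenvalues are at least $\delta$ apart, then $\dim(A)=O(m(1+M/\delta))$.*

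*Proof.* Grouping the eigenvalues into the intervals $[jM,(j+1)M)$ gives $\Psi_M\le2\mu\sum_{j\ge0}f(j)$, and the series converges. ∎

This restricts any strengthening of the incompleteness theorem of [1]. A multigraph with distinct integer eigenvalues on which $k$-WL fails must have an edge or loop of multiplicity $\Omega(k)$, however many nodes it has. An unweighted counterexample must have eigengap $O(1/k)$.

## 5 Indistinguishable graphs with a prescribed simple spectrum

We now show that Theorem 1 is optimal spectrum by spectrum. Apart from symmetry about zero and simplicity, the only hypothesis on the spectrum is the necessary condition (1).

**Theorem 2.** *There is a constant $c>0$ with the following property. Let $n=2m$, let $0<\sigma_1<\dots<\sigma_m$, and suppose that $\vec\lambda=(\pm\sigma_1,\dots,\pm\sigma_m)$ satisfies $\sum_i\lambda_i^2\le M^2n^2$. For every integer $k$ with $2\le k\le c\,\Psi_M(\vec\lambda)$, there are two non-isomorphic weighted graphs with spectrum $\vec\lambda$ and weights bounded by $512M$ that $k$-WL does not distinguish.*

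The full proof is in Appendix B.

*Proof outline.* We turn $4^d$ positive eigenvalues of size $O(2^dM)$ into $\lfloor d/2\rfloor$ CFI gadgets. This rate is $\Theta(f(2^d))$ gadgets per eigenvalue.

*Step 1: Blocks.* A block has left nodes $(x,p)$ and right nodes $(y,q)$, where $x,p,y,q\in\mathbb Z_2^d$. Join them with weight
$$2^{-d}\,\sigma_{x,y}\,(-1)^{y\cdot p+x\cdot q}.$$
The eigenvalues are the numbers $\pm\sigma_{x,y}$, which we may choose freely. Every $X\in\mathbb Z_2^{d\times d}$ gives an automorphism $p\mapsto p+Xx$, $q\mapsto q+X^\top y$.

*Step 2: Hiding the CFI system.* Each vertex of a base graph receives three forms $y^\top Xx$ that sum to zero. For each base edge we exchange the right halves of two eigenvectors, which imposes an equation between two of these forms. Changing the sign on one edge makes the system inconsistent.

*Step 3: A rank argument.* A pebble reveals $Xx$ or $X^\top y$. So $k$ pebbles reveal only linear functionals whose coefficient matrices have total rank at most $k$. We place the gadgets so that the sum of the equations of an edge set $F$ has rank equal to the number of vertices on the boundary of $F$. Expansion then hides the inconsistency. ∎

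The two theorems give the following tight bounds, proved in Appendix C.

**Corollary 2 (Eigengap).** *Let $n,N\ge2$.*

1. *If $0<\delta\le M/(512\sqrt n)$, the largest WL dimension of an $n$-node graph with weights bounded by $M$ and eigengap at least $\delta$ is $\Theta(\min\{n,M/\delta\})$.*
2. *If $0<\delta\le M$, the least $k\ge2$ for which $k$-WL distinguishes all non-isomorphic graphs in $\mathcal K(N,M,\delta)$ is $\Theta(\min\{N,M/\delta\})$.*

**Corollary 3 (No small eigenvalues).** *Let $n$ be even and $1\le t\le\sqrt n/1024$. Among $n$-node graphs with weights bounded by $M$ and all $|\lambda_i|\ge tM$, the largest WL dimension is $\Theta(n\log(2t)/t^2)$. Simple-spectrum graphs attain this order.*

**Relation to the earlier construction.** Corollary 2 gives the order at which GNNs with the distinguishing power of $k$-WL become complete on the domain of the universality theorem in [1]. Its lower bound uses only eigenvalues of size $O(M)$, the range in which [1] works, so its main content is the upper bound. Corollary 3 needs the new blocks, since for $t>8$ no eigenvector can be supported on eight nodes. At $t=\Theta(\sqrt n)$ it gives WL dimension $\Theta(\log n)$.

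## 6 Conclusion, Limitations and Future Work

The number of eigenvalues that coincide at the scale of the weights bounds the WL dimension, although exact multiplicity does not. For simple spectra symmetric about zero, $\Psi_M$ gives the worst case up to constant factors in the dimension and the weights.

Our examples use signed real weights, as $\mathcal K(N,M,\delta)$ permits. We have not shown that Theorem 1 is optimal at every scale for unweighted graphs, or for each asymmetric spectrum. Also, $M$ must bound the diagonal, so for an unnormalized Laplacian it is the maximum degree. Finding the analogue of $\Psi_M$ in these settings remains open.

## A Proof of the Spectral Bound (Theorem 1)

The *deficiency* of a partition $\Pi$ is $D=n-|\Pi|$. A node is *active* if its cell is not a singleton. There are at most $2D$ active nodes.

When a partition is refined, we designate a largest piece of each old cell. The nodes in the other pieces are said to be *moved*. The cell of a moved node shrinks by a factor of at least two.

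### A.1 One individualization

**Lemma 1.** *Let $\Pi(S)$ have deficiency $D\ge1$. For some active node $u$, passing to $\Pi(S\cup\{u\})$ moves at least $(s_1^2+\dots+s_D^2)/(8DM^2)$ nodes.*

*Proof.* Let $Q$ be the orthogonal projection onto the vectors that sum to zero on every cell of $\Pi(S)$. In an orthonormal eigenbasis of $A$, the diagonal entries of $Q$ lie in $[0,1]$ and sum to $D$. Hence
$$\|AQ\|_F^2=\operatorname{tr}(A^2Q)\ge s_1^2+\dots+s_D^2.$$
Row $u$ of $AQ$ has squared norm
$$N_u=\sum_{C\in\Pi(S)}\ \min_{a\in\mathbb R}\ \sum_{w\in C}(A_{uw}-a)^2.$$
If $u$ is a singleton of a stable partition, then $w\mapsto A_{uw}$ is constant on its cells. So $N_u=0$ unless $u$ is active. Some active $u$ therefore has $N_u\ge(s_1^2+\dots+s_D^2)/(2D)$.

For the same reason, $w\mapsto A_{uw}$ is constant on the cells of $\Pi(S\cup\{u\})$. In each old cell, take $a$ to be its value on the designated piece. Only moved nodes then contribute, each at most $4M^2$. So at least $N_u/(4M^2)$ nodes are moved. ∎

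### A.2 One phase

Start from $S=\varnothing$ and apply Lemma 1 until the partition is discrete. Each step lowers the deficiency. For $h=1,2,4,\dots$, *phase $h$* consists of the steps that begin with $h\le D<2h$.

**Lemma 2.** *Suppose that phase $h$ is nonempty, and put $t=s_{\lceil h/2\rceil}/M$. Then $t^2\le128h$, and the phase has at most $520\,h f(t)$ steps.*

*Proof.* Let $W$ be the set of active nodes at the start of the phase, so $|W|\le4h$. Throughout the phase, $s_1^2+\dots+s_D^2\ge (h/2)t^2M^2$. By Lemma 1, every step moves at least $t^2/32$ nodes, all in $W$. This gives $t^2\le128h$.

The phase has at most $h$ steps, which settles the case $t\le1$. Assume $t>1$. Call a step *branching* if some cell splits into pieces of which at least two have size at least $t^2$.

Consider the cells inside $W$ of size at least $t^2$ that occur during the phase. Under inclusion they form a forest with at most $4h/t^2$ leaves. Each branching step gives a different member with at least two children. So there are at most $4h/t^2$ branching steps.

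For the other steps, let $C(w)$ be the current cell of $w$ and put
$$\Phi=\sum_{w\in W}\log_2\min\{|C(w)|,\,2t^2\}.$$
This quantity is nonnegative, never increases, and is at most $4h\log_2(2t^2)$. In a non-branching step, the new cell of a moved node has size less than $t^2$ and at most half the old size. Its term in $\Phi$ therefore drops by at least $1$, and $\Phi$ drops by at least $t^2/32$.

The number of steps in the phase is thus at most
$$\frac{4h+128h\log_2(2t^2)}{t^2}\le\frac{260h\log_2(2+t^2)}{t^2}\le520\,hf(t).\qquad∎$$

### A.3 Summary

*Proof of Theorem 1.* For a nonempty phase $h$, let $I_h=\{i: h/4<i\le\lceil h/2\rceil\}$. By Lemma 2, each $i\in I_h$ satisfies $s_i^2\le128hM^2\le512\,iM^2$, so it is counted in $\Psi_M$. Since $f$ decreases, the phase has at most
$$520\,\frac h{|I_h|}\sum_{i\in I_h}f(s_i/M)$$
steps. We have $I_1=I_2=\{1\}$, with ratios $h/|I_h|$ equal to $1$ and $2$. The sets $I_4,I_8,\dots$ are disjoint, avoid $1$, and have ratio $4$. So there are at most $2080\,\Psi_M$ steps in total, and (2) completes the proof. ∎

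## B Proof of the Construction (Theorem 2)

### B.1 Definition of the graphs

Fix a finite set of *blocks* $\beta$, each with a dimension $d_\beta\ge3$. Within block $\beta$, the vectors $x,y,p,q$ range over $\mathbb Z_2^{d_\beta}$, whose standard basis is $\mathbf e_1,\mathbf e_2,\dots$.

**Nodes and vectors.** For each $x$ there is a *left fiber* $L_{\beta,x}$, with one node for each $p$. For each $y$ there is a *right fiber* $R_{\beta,y}$, with one node for each $q$. All fibers are disjoint.

A *label* is a triple $\alpha=(\beta,x,y)$. It defines two real vectors:
$$\ell_\alpha(p)=2^{-d_\beta/2}(-1)^{y\cdot p}\ \text{ on }L_{\beta,x},\qquad r_\alpha(q)=2^{-d_\beta/2}(-1)^{x\cdot q}\ \text{ on }R_{\beta,y}.$$
Both vanish on all other nodes. These are the normalized characters of the fibers, so together they form an orthonormal basis for the functions on the fibers.

**Ports.** A *slot* is a pair $(\beta,a)$ with $1\le a\le\lfloor d_\beta/2\rfloor$. Let $G=(V,E)$ be a base graph on $v$ vertices, and assign distinct slots to its vertices. The *ports* of the vertex in slot $(\beta,a)$ are the three labels
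$$(\beta,\mathbf e_a,y),\qquad y\in\{\mathbf e_{2a-1},\ \mathbf e_{2a},\ \mathbf e_{2a-1}+\mathbf e_{2a}\}.$$
Match them with the three edges at that vertex. Each edge now has two ports. Let $\pi$ be the involution on labels that exchanges the two ports of every edge and fixes all other labels.

**Weights.** Fix an edge $e_0$. Put $\varepsilon_\alpha=-1$ for its two ports and $\varepsilon_\alpha=1$ otherwise. Given distinct positive numbers $\sigma_\alpha$, define for $b\in\{0,1\}$
$$A_b=\Big(\sum_\alpha \varepsilon_\alpha^{\,b}\,\sigma_\alpha\big(\ell_\alpha r_{\pi\alpha}^\top+r_{\pi\alpha}\ell_\alpha^\top\big)\Big)\oplus A'. \tag{3}$$
Here $A'$ is a graph on additional nodes. We require its spectrum to be simple and to avoid all $\pm\sigma_\alpha$.

By orthonormality, $\ell_\alpha\pm\varepsilon_\alpha^{\,b}r_{\pi\alpha}$ is an eigenvector of $A_b$ with eigenvalue $\pm\sigma_\alpha$. So $A_0$ and $A_1$ have the same simple spectrum.

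### B.2 Non-isomorphism

**Lemma 3.** *The graphs $A_0$ and $A_1$ are not isomorphic.*

*Proof.* Suppose that $\psi$ is an isomorphism from $A_0$ to $A_1$. Since the spectrum is simple, there are signs $\eta_\alpha$ with
$$(\ell_\alpha+\varepsilon_\alpha r_{\pi\alpha})\circ\psi=\eta_\alpha(\ell_\alpha+r_{\pi\alpha}). \tag{4}$$
In particular, $\psi$ preserves the support of each $\ell_\alpha+r_{\pi\alpha}$.

The involution $\pi$ fixes all labels with last entry $0$. So for $y\ne0$, the supports for $(\beta,x,0)$ and $(\beta,x,y)$ intersect exactly in $L_{\beta,x}$. Thus $\psi$ preserves every left fiber, and (4) splits into
$$\ell_\alpha\circ\psi=\eta_\alpha\ell_\alpha,\qquad r_\alpha\circ\psi=\rho_\alpha r_\alpha,\qquad\text{where }\rho_{\pi\alpha}=\varepsilon_\alpha\eta_\alpha. \tag{5}$$

We claim that $\rho_\alpha=\eta_\alpha$ for all $\alpha$. For labels that are not ports, this is part of (5). Fix a block of dimension $d$ and drop it from the notation. The pointwise identities
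$$\ell_{x,y}\,\ell_{x,y'}=2^{-d/2}\ell_{x,y+y'},\qquad r_{x,y}\,r_{x',y}=2^{-d/2}r_{x+x',y}$$
show that $\eta_{x,y}$ is a character in $y$ and that $\rho_{x,y}$ is a character in $x$.

Let $a\le\lfloor d/2\rfloor$. No port has $x=\mathbf e_d$ or $x=\mathbf e_a+\mathbf e_d$. Hence
$$\rho_{\mathbf e_a,y}=\rho_{\mathbf e_d,y}\,\rho_{\mathbf e_a+\mathbf e_d,y}=\eta_{\mathbf e_d,y}\,\eta_{\mathbf e_a+\mathbf e_d,y},$$
which is a character in $y$. It agrees with the character $\eta_{\mathbf e_a,y}$ for all but at most three values of $y$. Distinct characters differ at $2^{d-1}\ge4$ points, so the two are equal. This proves the claim.

By (5), the ports of an edge now satisfy $\eta_\alpha\eta_{\pi\alpha}=\varepsilon_\alpha$. Grouping the ports by edges shows that the product of $\eta$ over all ports is $-1$. On the other hand, the three ports of a vertex have the same $x$, and their vectors $y$ sum to zero. Grouping by vertices shows that the product is $1$, a contradiction. ∎

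### B.3 Weisfeiler–Leman indistinguishability

Let $\mathcal T=\bigoplus_\beta\mathbb Z_2^{d_\beta\times d_\beta}$, viewed as a space of block-diagonal matrices. Equip it with the entrywise pairing $\langle\cdot,\cdot\rangle$ over $\mathbb Z_2$. For $\alpha=(\beta,x,y)$, let $T_\alpha$ be the matrix $yx^\top$ in block $\beta$. Then $\langle X,T_\alpha\rangle=y^\top X_\beta x$.

For $X\in\mathcal T$, let $\varphi_X$ be the permutation that translates $L_{\beta,x}$ by $X_\beta x$, translates $R_{\beta,y}$ by $X_\beta^\top y$, and fixes the nodes of $A'$. Composing with $\varphi_X$ multiplies both $\ell_\alpha$ and $r_\alpha$ by $(-1)^{\langle X,T_\alpha\rangle}$. So for a left node $w$ and a right node $w'$,
$$A_1(\varphi_Xw,\varphi_Xw')=\sum_\alpha\varepsilon_\alpha(-1)^{\langle X,\,T_\alpha+T_{\pi\alpha}\rangle}\,\sigma_\alpha\,\ell_\alpha(w)\,r_{\pi\alpha}(w'). \tag{6}$$

For $F\subseteq E$, let $Z_F$ be the sum of $T_\alpha$ over both ports of all edges in $F$. The map $F\mapsto Z_F$ is linear with respect to symmetric difference. Put $\kappa=\frac32(1+3/\gamma)$.

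**Lemma 4.** *Every $F\subseteq E$ satisfies $\min\{|F|,|E\setminus F|\}\le\kappa\operatorname{rank}Z_F$.*

*Proof.* Call a vertex *mixed* if one or two of its edges lie in $F$. The vertex in slot $(\beta,a)$ contributes only to column $a$ of block $\beta$, and only in rows $2a-1$ and $2a$. Its contribution is nonzero exactly when it is mixed. Different vertices use disjoint rows and columns, so $\operatorname{rank}Z_F$ equals the number $z$ of mixed vertices.

Let $V_1$ be the set of vertices with all edges in $F$, and $V_0$ the set with none. Every edge leaving either set ends at a mixed vertex. By expansion, the smaller set has at most $3z/\gamma$ vertices. The lemma follows from
$$|F|\le\tfrac32(|V_1|+z),\qquad |E\setminus F|\le\tfrac32(|V_0|+z).\qquad∎$$

**Lemma 5.** *If $k\ge2$ and $2\kappa k<v$, then $k$-WL does not distinguish $A_0$ and $A_1$.*

*Proof.* Let $P$ be a set of at most $k$ fibers. Let $\mathcal T_P$ be the span of all $T_\alpha$ for which $\ell_\alpha$ or $r_\alpha$ is supported on a fiber in $P$. The action of $\varphi_X$ on these fibers depends only on the restriction of $\langle X,\cdot\rangle$ to $\mathcal T_P$. Each fiber contributes a subspace of matrices of rank at most one, so every element of $\mathcal T_P$ has rank at most $k$.

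Define
$$\mathcal F_P=\{F\subseteq E:\ Z_F\in\mathcal T_P,\ |F|\le\kappa k\}.$$
This is a linear space. Indeed, if $F,F'\in\mathcal F_P$, then $F\triangle F'$ has at most $2\kappa k$ edges. Since $|E|=3v/2>3\kappa k$, its complement has more than $\kappa k$ edges. Lemma 4 then gives $|F\triangle F'|\le\kappa k$.

Lemma 4 also shows that $Z_F=0$ only if $F=\varnothing$ or $F=E$. So $F\mapsto Z_F$ is injective on $\mathcal F_P$.

Call $X$ *good for $P$* if
$$\langle X,Z_F\rangle=\mathbf 1[e_0\in F]\qquad\text{for all }F\in\mathcal F_P.$$
The zero matrix is good for $\varnothing$, and goodness passes to subsets of $P$. We need two further properties.

*Extension.* Let $P\subseteq P'$ with $|P'|\le k$, and let $X$ be good for $P$. The rule $Z_F\mapsto\mathbf 1[e_0\in F]$ defines a linear functional on $\{Z_F:F\in\mathcal F_{P'}\}$. This space meets $\mathcal T_P$ in $\{Z_F:F\in\mathcal F_P\}$, where the functional agrees with $\langle X,\cdot\rangle$. The two functionals therefore have a common extension to $\mathcal T$. So some $X'$ is good for $P'$ and has $\varphi_{X'}=\varphi_X$ on the fibers in $P$.

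*Weights.* If $X$ is good for $P$, then $\varphi_X$ carries the weights of $A_0$ to those of $A_1$ on the fibers in $P$ and the nodes of $A'$. Only pairs consisting of a left node and a right node need checking. Consider a nonzero term of (6).

- If $\alpha$ is not a port, then $\varepsilon_\alpha=1$ and $T_\alpha+T_{\pi\alpha}=0$.
- If $\alpha$ is a port of the edge $e$, then $T_\alpha,T_{\pi\alpha}\in\mathcal T_P$. Hence $\{e\}\in\mathcal F_P$, and goodness gives $(-1)^{\langle X,T_\alpha+T_{\pi\alpha}\rangle}=\varepsilon_\alpha$.

In both cases the sign factor is $1$, so (6) equals $A_0(w,w')$.

Duplicator maintains a matrix $X$ that is good for the set $P$ of pebbled fibers, with every pebbled pair of the form $(w,\varphi_Xw)$. After Spoiler picks up a pair, $|P|\le k-1$. For each fiber $C$, she uses the extension property to choose $X_C$ good for $P\cup\{C\}$. She plays the bijection that equals $\varphi_{X_C}$ on each fiber $C$ and fixes the nodes of $A'$. If Spoiler pebbles a node of $C$, she replaces $X$ by $X_C$. The invariant is preserved, so she never loses. ∎

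### B.4 Realizing the remaining eigenvalues

**Lemma 6.** *For all positive $\tau_1,\dots,\tau_m$, some real $m\times m$ matrix has these singular values and entries bounded by $10\|\tau\|_2/m$.*

*Proof.* Put $\theta=\|\tau\|_2/\sqrt m$. Let $b_i\ge1$ be the least power of two with $\tau_i^2\le4\theta^2b_i$, and call $i$ *large* if $b_i\ge2$. A large index has $b_i<\tau_i^2/(2\theta^2)$, so these $b_i$ sum to at most $m/2$. We can therefore partition $\{1,\dots,m\}$ by grouping each large $i$ with $b_i-1$ indices that are not large, and leaving the rest as singletons.

On the coordinates of each group, take the Haar wavelet basis. Assign its vectors $u_j$ to the indices of the group, giving the constant vector to the large index if there is one. A coordinate lies in the support of at most one nonconstant Haar vector of each support size $2^s$, whose entry there is $\pm2^{-s/2}$. Hence every coordinate $w$ satisfies
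$$\sum_j\tau_j|u_j(w)|\le2\theta\Big(1+\sum_{s\ge1}2^{-s/2}\Big)<7\theta.$$
Let $u'_1,\dots,u'_m$ be the orthonormal discrete cosine basis, whose entries are bounded by $\sqrt{2/m}$. Then $\sum_j\tau_ju_j(u'_j)^\top$ has the required singular values. Its entries are bounded by $7\theta\sqrt{2/m}<10\|\tau\|_2/m$. ∎

### B.5 Summary

*Proof of Theorem 2.* Scale so that $M=1$, write $\Psi=\Psi_1(\vec\lambda)$, and set $c=1/(10^4\kappa)$. Since $k\ge2$, we have $\Psi\ge2\cdot10^4$. Let $J=\{j\le m:\sigma_j\le32\sqrt{2j}\}$. As $s_{2j-1}=s_{2j}=\sigma_j$,
$$\sum_{j\in J}f(\sigma_j)\ge\Psi/2.$$

*Choosing the blocks.* Call a power of two $h$ *usable* if $h\ge\Psi/32$ and $J_h=J\cap[4h,8h)$ is nonempty. Indices of $J$ that lie in no usable $J_h$ are smaller than $\Psi/4$. Since $f\le1$,
$$\sum_{h\text{ usable}}\ \sum_{j\in J_h}f(\sigma_j)\ge\Psi/4. \tag{7}$$

For usable $h$, let $t_h=\min_{j\in J_h}\sigma_j$, so that $t_h\le128\sqrt h$. Let $d$ be the least integer $d\ge3$ with $t_h\le256\cdot2^d$. Then
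$$4^d\le h\qquad\text{and}\qquad f(t_h)\le22d/4^d.$$
For $d=3$, these follow from $h\ge64$ and $f\le1$. For $d>3$, minimality gives $t_h>128\cdot2^d$. Hence $2^d<\sqrt h$ and $f(t_h)\le f(2^d)\le(2d+1)/4^d$.

Create $\lfloor h/4^d\rfloor$ blocks of dimension $d$. The number of slots they provide is at least
$$\frac h{2\cdot4^d}\cdot\frac d3\ \ge\ \frac{hf(t_h)}{132}\ \ge\ \frac1{528}\sum_{j\in J_h}f(\sigma_j).$$
By (7) there are at least $\Psi/2112$ slots in total. We may therefore use a base graph on $v=2\lfloor\Psi/4224\rfloor$ vertices. This number satisfies
$$v\ge4,\qquad v\ge\Psi/4224>2\kappa k,\qquad 3v\le\Psi/32.$$

*Assigning the eigenvalues.* Give the $3v$ ports the values $\sigma_1,\dots,\sigma_{3v}$. The blocks created for $h$ have at most $h$ labels. Give their remaining labels distinct values from $\sigma_{h+1},\dots,\sigma_{2h}$.

These index ranges are pairwise disjoint. They lie in $[1,m/2]$, because $4h\le m$ for every usable $h$. Moreover, for each usable $h$, all port values and all values in the blocks for $h$ are at most $t_h$.

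At least $m/2$ values remain unused. Apply Lemma 6 to them, and let $A'$ be the bipartite graph whose biadjacency matrix is the result. The graphs (3) then have spectrum exactly $\vec\lambda$.

*Bounding the weights.* The hypothesis gives $\|\sigma\|_2\le\sqrt2\,m$, so the weights of $A'$ are bounded by $20\sqrt2$.

A weight between $L_{\beta,x}$ and $R_{\beta',y}$ has at most two nonzero terms in (3). At most one comes from a label that is not a port, namely $(\beta,x,y)$ when $\beta=\beta'$. At most one comes from a port, because at most one port has the form $(\beta',\cdot,y)$. Each term has absolute value $\sigma_\alpha2^{-(d_\beta+d_{\beta'})/2}$. Our assignment ensures $\sigma_\alpha\le256\cdot2^{\min\{d_\beta,d_{\beta'}\}}$, so all weights are bounded by $512$.

The graphs are non-isomorphic by Lemma 3, and $k$-WL does not distinguish them by Lemma 5. ∎

## C Proofs of Corollaries 2 and 3

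Put $M'=M/512$. Theorem 2, applied with $M'$, gives graphs with weights bounded by $M$. Every WL dimension is at least $2$, so each lower bound needs proof only when the claimed order exceeds a large constant.

*Proof of Corollary 2.* Both upper bounds follow from Corollary 1 and $\dim(A)\le\max\{2,n\}$.

For the first lower bound, let $m=\lfloor n/2\rfloor$ and $\sigma_j=j\delta$. Since $\delta\le M'/\sqrt n$, we have $2\sum_j\sigma_j^2\le2m^3\delta^2\le(M')^2(2m)^2$. Each $j\le\min\{m,M'/\delta\}$ contributes at least $2f(1)>1$ to $\Psi_{M'}$. Theorem 2 gives a pair on $2m$ nodes that requires level $\Omega(\min\{n,M/\delta\})$.

If $n$ is odd, add an isolated node to both graphs. This adds the eigenvalue $0$, so the eigengap is still at least $\delta$. It also preserves non-isomorphism and indistinguishability.

For the second lower bound, use this pair with $n=\min\{N,\lfloor M'/\delta\rfloor\}$. ∎

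*Proof of Corollary 3.* We have $\Psi_M\le nf(t)$, and $f(t)=\Theta(\log(2t)/t^2)$ for $t\ge1$. Theorem 1 gives the upper bound.

For the lower bound, choose $n/2$ distinct values $\sigma_j$ in $[tM,2tM]$. Then $s_i/M'\le1024t\le\sqrt n$ for all $i$. So the hypothesis of Theorem 2 holds with $M'$, and every $i\ge n/2$ is counted in $\Psi_{M'}$. Therefore
$$\Psi_{M'}\ge\tfrac n2f(1024t)=\Omega\big(n\log(2t)/t^2\big).\qquad∎$$
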